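\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\nn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Uniformly near-optimal feedback ensembles for degenerate diffusions:
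error estimates and the number of policies needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Lipschitz feedback policies, for instance neural networks, are needed in a
finite-horizon stochastic control problem so that, from every initial state in a compact set
$K\subset\R^d$, one of them is nearly optimal. The data are Lipschitz, the diffusion may be
degenerate, and controls are updated on a time grid. For the Euler scheme we prove a
supremum-norm error estimate for the best of $n\ge d+1$ policies, with an algebraic rate in
their Lipschitz constant. No such estimate holds for $n\le d$. Noise lowers the number. For the
continuous-time dynamics and suitably fine grids, $r+1$ policies suffice if the points of $K$
where the diffusion coefficient vanishes at time zero, for all controls, form a set of
topological dimension at most $r$. For time-independent analytic dynamics we find the exact
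number, in the worst case over the costs. It is one plus the dimension of the set of points of
$K$ from which the state can be steered but no control ever produces noise, and it is one if
this set is empty. With a modified training criterion, the Euler results yield uniform error
bounds for direct policy learning, up to the optimization tolerance.
\end{abstract}

\bigskip
\noindent\textbf{Keywords.} Stochastic optimal control; degenerate diffusions; neural feedback
policies; uniform error estimates; topological dimension.

\medskip
\noindent\textbf{MSC 2020.} Primary: 93E20, 49N35. Secondary: 65C30, 54F45, 68T07.

\section{Introduction}

A feedback policy is usually computed once and then run from initial states that were not
known during the computation. In direct policy learning \cite{HE}, the policy is a neural
network, trained by minimizing the simulated cost from a random initial state. The available
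guarantees are accordingly averaged over that state \cite{HPBL,BPW,BCSW}. In particular,
Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} prove, for Lipschitz data on a fixed
time grid, that the cost of the trained policy converges to the value in $L^1$ of the initial
law. Their proof makes no distinction between non-degenerate, degenerate and deterministic
dynamics.

An averaged bound allows a small set of initial states from which the policy is very poor. This
does happen. If $\dot y=a\in[-1,1]$ and the aim is to end far from the origin, a good
continuous policy sends some states to the left and others to the right, so it sends some state
to the origin. Two policies, one of which is chosen at time zero, remove the defect. This
suggests the question studied here:
\begin{quote}
\emph{How many continuous policies must be stored so that every initial state has a nearly
optimal one among them, and how does this number depend on the degeneracy of the noise?}
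\end{quote}

\medskip
Earlier work falls into two groups. The first constructs one regular feedback. For
non-degenerate diffusions, Lipschitz and smooth Markov policies are nearly optimal; see Krylov
\cite[Ch.~5]{K80} and Pradhan and Y\"uksel \cite{PY}. Berry, Bonalli and Pfeiffer \cite{BBP}
obtain quantitative Lipschitz feedbacks for a partly degenerate risk-averse problem with a
given initial state. He, Filipovi\'c and Gonon \cite{HFG} give rates for random feature
networks relative to a regular benchmark policy. For deterministic infinite-horizon problems,
Kunisch and V\'asquez-Varas \cite{KV} construct smooth feedbacks under a Lyapunov condition.
The costs converge uniformly if the value function is $C^1$ or semiconvex, and in $L^p$,
$p<\infty$, if it is semiconcave.

The second group concerns deterministic systems and gives up continuity, because of topological
obstructions such as the one above \cite{So,CLSS,AB}. Counting the continuous rules needed to
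solve a family of problems is the idea behind the Schwarz genus \cite{Sch} and Farber's
topological complexity \cite{F}. For a single decision, a bound of the form ``dimension plus
one'' is classical in that theory. Applied at each of $N$ steps, it gives $(d+1)^N$ policies for
a deterministic system. It does not apply directly to a stochastic one, since the later states
are unknown when the policy is chosen. To our knowledge, the number of policies has not been
studied for controlled diffusions.

\medskip
We prove the following, under the Lipschitz assumptions of \cite{BCSW}.
\begin{itemize}
\item For the Euler scheme with $N$ steps and any $n\ge d+1$, there are $n$ policies with
Lipschitz constant $L$ such that the best one has error
$O(N^{3/2}L^{-2(n-d)/(4n+d)})$, uniformly on a given ball (Theorem~\ref{thm:rate}). With $d$
policies the error can stay bounded below for all $N$ and $L$ (Section~\ref{ex:lattice}).

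\item Let $r$ be the topological dimension of the set of $x\in K$ with
$\sigma(0,x,\cdot)\equiv0$. For the continuous-time dynamics, $r+1$ policies updated on a
suitable grid reach any accuracy uniformly on $K$ (Theorem~\ref{thm:upper}). More precisely,
there are ensembles of any size in which at most $r$ members fail at any one point. Only the
noise at time zero enters, and its rank plays no role. Theorem~\ref{thm:euler} is a version
for the Euler scheme.

\item If the coefficients are independent of time and analytic in the state, the least number
of policies that suffices for all costs is exactly
\[
1+\dim(K\cap\Sigma),
\]
where $\Sigma$ is the set of states from which the control can influence the trajectory but
can never produce noise (Theorem~\ref{thm:exact}). This is our main result. It rests on a lower
bound that needs no analyticity (Theorem~\ref{thm:lower}).
\end{itemize}
Thus the uniform error separates the regimes that the averaged error treats alike. For
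instance, one policy suffices for the radial target problem of \cite{BCSW}, but not for a
deterministic problem with the same value function (Section~\ref{ex:radial}).

We do not quantify the Lipschitz constants when fewer than $d+1$ policies are used. For
non-analytic dynamics our upper and lower bounds may differ. The upper bounds concern controls
held constant between grid times, as in \cite{BCSW}, and not feedbacks applied continuously in
time.

\medskip
The proofs put the switching surfaces of finitely-valued policies in general position with
respect to all initial states at once. Several ideas come from other fields. Shifted grids are
a standard device in approximation algorithms \cite{HM}. The use of atomless laws in place of
randomization goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Boundaries that each orbit
meets a bounded number of times appear in Lindenstrauss \cite{L}. Our polynomial perturbation
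argument follows Sauer, Yorke and Casdagli \cite{SYC}, and the probing control in the analytic
case is a universal input in the sense of Sussmann \cite{Su}.

\bigskip
Sections~\ref{sec:cont} and~\ref{sec:disc} set up the problem in continuous and discrete time.
Section~\ref{sec:analysis} contains the upper and lower bounds. Section~\ref{sec:algo} gives the
training criterion, and Section~\ref{sec:ex} treats three examples. Two technical lemmas are
proved in Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
$B(x,R)$ is a closed Euclidean ball, $B_R=B(0,R)$, and $[\varphi]$ is the Lipschitz constant of
$\varphi$. The set $K\subset\R^d$ is always compact and non-empty. We write $\dim$ for the
topological (covering) dimension, with the convention $\dim\emptyset=0$. Constants $C$ may
change from line to line and never depend on the time step.

\section{Continuous-time setting}\label{sec:cont}

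Fix $T>0$ and an $m$-dimensional Brownian motion $W$ on a filtered probability space. A
\emph{control} is a progressively measurable process $u$ with values in a set $A$. The state
$y=y^{x,u}$ in $\R^d$ solves
\begin{equation}\label{eq:sde}
\de y_t=b(t,y_t,u_t)\,\de t+\sigma(t,y_t,u_t)\,\de W_t,\qquad y_0=x,
\end{equation}
and the cost and the value are
\[
J(x,u)=\E\Big[\int_0^Tf(t,y_t,u_t)\,\de t+g(y_T)\Big],\qquad v(x)=\inf_uJ(x,u).
\]
The next two assumptions are those of \cite{BCSW} and hold throughout.

\begin{assumption}\label{ass:dyn}
$A$ is a non-empty compact convex set in a Euclidean space. The maps $b$ and $\sigma$ are
Lipschitz in $(x,a)$ and $\frac12$-H\"older in $t$, uniformly in the other variables. We write
$[b]_1$ for the Lipschitz constant of $b$ in $x$.
\end{assumption}

\begin{assumption}\label{ass:cost}
The running cost $f$ has the same regularity as $b$, and $g$ is Lipschitz.
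\end{assumption}

We use the standard estimates
\begin{align}
\E\sup_{s\le t}|y^{x,u}_s-y^{x',u'}_s|^2
&\le C\Big(|x-x'|^2+\E\int_0^t|u_s-u'_s|^2\,\de s\Big),\label{eq:stab}\\
\E\sup_{s\le T}|y^{x,u}_s|^2&\le C(1+|x|^2).\label{eq:mom}
\end{align}

\begin{definition}
A \emph{sampled policy} $\pi$ consists of a grid $0=s_0<\dots<s_l=T$ and Lipschitz maps
$\alpha_j:\R^d\to A$. It applies the control $\alpha_j(y_{s_j})$ on $[s_j,s_{j+1})$. Given
$(A,b,\sigma)$, let $\nn(K)$ be the least $n\ge1$ with the following property: for all $(f,g)$
satisfying Assumption~\ref{ass:cost} and all $\eps>0$, there are sampled policies
$\pi^1,\dots,\pi^n$ such that
\[
\min_{1\le i\le n}J(x,\pi^i)\le v(x)+\eps\qquad\text{for every }x\in K.
\]
\end{definition}

For a deterministic control $u$, the \emph{skeleton} $t\mapsto\Phi^u_t(x)$ is the solution of
\eqref{eq:sde} with $\sigma$ replaced by $0$. We call $u$ \emph{silent from $x$ up to time $t$}
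if $\sigma(s,\Phi^u_s(x),u_s)=0$ for a.e.\ $s<t$. Three sets of initial states will matter.
\begin{itemize}
\item $Z_0$ is the set of $x$ such that $\sigma(0,x,a)=0$ for all $a\in A$.
\item $\Sigma\subset Z_0$ is the set of $x$ such that
\begin{enumerate}[label=(S\arabic*)]
\item for some $s>0$, all deterministic controls are silent from $x$ up to time $s$;
\item for every $s>0$, two deterministic controls have different skeletons on $[0,s]$.
\end{enumerate}
\item $I$ is the closed set of \emph{inert} states. These are the starting points of curves $z$
with $\dot z_t=b(t,z_t,a)$ and $\sigma(t,z_t,a)=0$ for all $t\in[0,T]$ and $a\in A$. From an
inert state, every control gives the trajectory $z$.
\end{itemize}

Finally, we recall three facts about dimension \cite{HW}. Here $r\ge0$ is an integer.
\begin{enumerate}[label=(D\arabic*)]
\item A compact $S\subset\R^d$ has $\dim S\le r$ if and only if it has finite covers by
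relatively open sets of arbitrarily small diameter in which no point lies in more than $r+1$
sets.
\item If $S$ is compact and $\dim S\le r$, every continuous map $S\to\R^{r+1}$ is a uniform
limit of continuous maps without zeros.
\item Dimension is monotone under inclusion, and $\dim\R^d=d$. The dimension of a countable
union of compact subsets of $\R^d$ is the largest of their dimensions.
\end{enumerate}

\section{Discrete-time setting and regret formulation}\label{sec:disc}

Let $\tau=T/N$ and $t_k=k\tau$. We consider two models of the form $X_{k+1}=F_k(X_k,a_k)$, with
stage costs $c_k$. In the \emph{Euler model}, which is the one analyzed in \cite{BCSW},
\[
F_k(x,a)=x+\tau b(t_k,x,a)+\sigma(t_k,x,a)(W_{t_{k+1}}-W_{t_k}),\qquad
c_k(x,a)=\tau f(t_k,x,a).
\]
In the \emph{exact model}, $F_k(x,a)$ is the state at time $t_{k+1}$ of \eqref{eq:sde}, started
at $(t_k,x)$ with the constant control $a$, and $c_k(x,a)$ is the expected running cost of this
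step. Estimates \eqref{eq:stab} and \eqref{eq:mom} hold in both models, from any starting time.

A \emph{policy} is a sequence $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ of Borel maps $\R^d\to A$,
and $\tilde J(x,\alpha)$ is its expected total cost. We write $\cG_L$ for the set of
$L$-Lipschitz maps $\R^d\to A$. Starting from $V_N=g$, define
\[
Q_k(x,a)=c_k(x,a)+\E V_{k+1}(F_k(x,a)),\qquad V_k=\min_{a\in A}Q_k(\cdot,a),\qquad
\Delta_k=Q_k-V_k.
\]
By dynamic programming \cite{BS}, $V_k$ is the value over adapted piecewise-constant controls.
In the exact model, $V_0\to v$ uniformly on compact sets as $N\to\infty$; see \cite{K99} and
\cite[Sec.~3.1]{BCSW}.

\begin{lemma}[\textbf{Regret identity}]\label{lem:regret}
In both models, $V_k$ and $\Delta_k$ are Lipschitz, uniformly in $k$ and $N$, and
$0\le\Delta_k\le\omega:=C\sqrt\tau$. If a square-integrable trajectory uses adapted controls
$a_k$ from step $q$ on, then
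\begin{equation}\label{eq:regret}
\E\Big[\sum_{k=q}^{N-1}c_k(X_k,a_k)+g(X_N)\Big]
=\E V_q(X_q)+\sum_{k=q}^{N-1}\E\Delta_k(X_k,a_k).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:stab}, $V_k$ is an infimum of $C$-Lipschitz functions. A second use of
\eqref{eq:stab} gives
\[
|Q_k(x,a)-Q_k(x',a')|\le C(|x-x'|+\sqrt\tau\,|a-a'|).
\]
This proves the first assertions. For \eqref{eq:regret}, sum the identities
$\E\Delta_k(X_k,a_k)=\E[c_k(X_k,a_k)+V_{k+1}(X_{k+1})-V_k(X_k)]$.
\end{proof}

For a Borel map $\bar\alpha:\R^d\to A$, let $\bar\alpha^\delta$ be its convolution with a
standard mollifier supported in $B_\delta$. It takes values in $A$, by convexity, and
\begin{equation}\label{eq:moll}
[\bar\alpha^\delta]\le C_1/\delta,\qquad
\bar\alpha^\delta(y)=\bar\alpha(y)\ \text{ if $\bar\alpha$ is constant on }B(y,\delta).
\end{equation}
Here $C_1\ge1$ depends only on $d$ and $\diam A$.

In the Euler model, deterministic controls are taken constant on the cells of the grid. The
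skeleton is then the Euler scheme without noise, and silence up to $t_k$ means that
$\sigma(t_j,\Phi^u_{t_j}(x),u_{t_j})=0$ for $j<k$. In both models, $X^{x,u}_k$ denotes the state
at time $t_k$ under a deterministic control $u$. The maps $\Phi^u_{t_k}$ are Lipschitz. They are
injective in the exact model, and also in the Euler model if $\tau[b]_1<1$.

\begin{lemma}[\textbf{Dichotomy}]\label{lem:atoms}
Consider the exact model, or the Euler model with $\tau[b]_1<1$. If a deterministic control $u$
is silent from $x$ up to time $t_k$, then $X^{x,u}_k=\Phi^u_{t_k}(x)$ a.s. Otherwise the law of
$X^{x,u}_k$ has no atom.
\end{lemma}

The proof is in Appendix~\ref{app:atoms}.

\section{Uniform error analysis}\label{sec:analysis}

\subsection{An error estimate for more than $d$ policies}

\begin{theorem}[\textbf{Error estimate}]\label{thm:rate}
Consider the Euler model. Let $R\ge1$, $L\ge1$ and $n\ge d+1$. There are policies
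$\alpha^1,\dots,\alpha^n\in\cG_L^N$ such that
\[
\max_{x\in B_R}\Big(\min_{1\le i\le n}\tilde J(x,\alpha^i)-V_0(x)\Big)
\le C\,R^{1/2}N^{3/2}L^{-\theta},\qquad\theta=\frac{2(n-d)}{4n+d}.
\]
The constant $C$ depends only on $d$, $T$, $\diam A$ and the Lipschitz constants of the data.
\end{theorem}

\begin{remark}
No regularity of an optimal feedback is assumed, and $\sigma=0$ is allowed. For $n=2d$ the
exponent is $2/9$ in every dimension. We do not claim that $\theta$ is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\delta=C_1/L$ and define $h>0$ by
\begin{equation}\label{eq:h}
h^{2n+d/2}=2(3R)^d(4dN)^n\delta^{n-d}.
\end{equation}
Then $h\le C\sqrt{RN}\,L^{-\theta}$, so it suffices to bound the error by $CNh$. If $h\ge1$, this
holds for any policy, by Lemma~\ref{lem:regret}. Assume $h<1$, so that also $\delta<1$.

\emph{Step 1: random grids.}
Let $U^i_k$, for $1\le i\le n$ and $0\le k<N$, be independent and uniform on $[0,h)^d$, on an
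auxiliary probability space. Partition $\R^d$ into half-open cubes with vertices in
$U^i_k+h\Z^d$, and let $D^i_k$ be the union of their boundaries. Fix a Borel map $a^*_k$ with
$\Delta_k(y,a^*_k(y))=0$. On each cube, let $\bar\alpha^i_k$ equal the value of $a^*_k$ at the
center. Then $\Delta_k(y,\bar\alpha^i_k(y))\le Ch$ for all $y$. Set
$\alpha^i_k=(\bar\alpha^i_k)^\delta\in\cG_L$.

Let $\bar X$ be the trajectory of $\bar\alpha^i$ from $x$. For fixed shifts, put
\[
p_i(x)=\PP\big(\dist(\bar X_k,D^i_k)\le2\delta\text{ for some }k<N\big).
\]
Since $\bar X_k$ does not depend on $U^i_k$, the mean of $p_i(x)$ over the shifts is at most
$4dN\delta/h$. The variables $p_1(x),\dots,p_n(x)$ are independent. By Markov's inequality,
they all exceed $h$ with probability at most $(4dN\delta/h^2)^n$.

Take a $\rho$-net of $B_R$ with $\rho=\delta\sqrt h$ and at most $(3R/\rho)^d$ points. By
\eqref{eq:h},
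\[
(3R/\rho)^d\,(4dN\delta/h^2)^n=\tfrac12 .
\]
We can therefore fix the shifts so that $\min_ip_i(x)\le h$ at every point $x$ of the net.

\emph{Step 2: other initial states.}
Let $x'\in B_R$. Choose a net point $x$ with $|x-x'|\le\rho$ and an index $i$ with
$p_i(x)\le h$. Let $X'$ start at $x'$ and use the controls $\bar\alpha^i_k(\bar X_k)$ of the
trajectory from $x$. By \eqref{eq:stab}, the event
\[
G=\big\{|X'_k-\bar X_k|\le\delta\text{ and }\dist(\bar X_k,D^i_k)>2\delta
\text{ for all }k<N\big\}
\]
satisfies $\PP(G^c)\le C\rho^2/\delta^2+h\le Ch$. On $G$, the ball $B(X'_k,\delta)$ lies in the
cube of $\bar X_k$, so
\[
\alpha^i_k(X'_k)=\bar\alpha^i_k(X'_k)=\bar\alpha^i_k(\bar X_k).
\]
By induction on $k$, the trajectory of $\alpha^i$ from $x'$ coincides with $X'$ on $G$. Each
term $\E\Delta_k$ in \eqref{eq:regret} is thus at most $Ch+\omega\PP(G^c)\le Ch$.
\end{proof}

\subsection{Noise reduces the number of policies}

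Let $\cC=C(\R^d;\R)$, with the topology of locally uniform convergence. A property is
\emph{generic} in $\cC^l$ if it holds on a countable intersection of dense open sets. By Baire's
theorem, countably many generic properties hold together on a dense set.

\begin{lemma}\label{lem:null}
For $x\in K$, let $Y^x=(Y^x_0,\dots,Y^x_d)$ be a random element of $(\R^d)^{d+1}$. Assume that
$\E|Y^x-Y^{x'}|\le\Lambda|x-x'|$ for some $\Lambda>0$. Then a generic $\phi\in\cC$ satisfies
\[
\PP\big(Y^x_0,\dots,Y^x_d\text{ are distinct zeros of }\phi\big)=0
\qquad\text{for every }x\in K.
\]
\end{lemma}

The proof is in Appendix~\ref{app:null}. Apply the lemma to the states $X^{x,u}_k$ driven by
$d+1$ independent Brownian motions. Independent samples of an atomless law are a.s.\ distinct.
Hence, for a given deterministic control $u$ and generic $\phi$,
\begin{equation}\label{eq:null}
\PP\big(\phi(X^{x,u}_k)=0\big)=0\quad\text{for every $x\in K$ such that $X^{x,u}_k$ has no atom.}
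\end{equation}
The next lemma deals with silent trajectories.

\begin{lemma}\label{lem:position}
Let $S\subset\R^d$ be a countable union of compact sets, with $\dim S\le r$. Let
$\Phi_0,\dots,\Phi_r:\R^d\to\R^d$ be continuous and injective. For generic
$(\phi_0,\dots,\phi_r)\in\cC^{r+1}$, the functions $\phi_j\circ\Phi_j$ have no common zero in $S$.
\end{lemma}

\begin{proof}
We may assume that $S$ is compact. The property is then open. Given $(\phi_j)$ and $\eta>0$,
(D2) provides continuous $e_j:S\to[-\eta,\eta]$ such that the functions $\phi_j\circ\Phi_j+e_j$
have no common zero. By Tietze's theorem, $e_j\circ\Phi_j^{-1}$ extends continuously from
$\Phi_j(S)$ to $\R^d$ with the same bound. Adding these extensions to the $\phi_j$ proves density.
\end{proof}

An \emph{opening} is a deterministic control $u^*$ on an initial time interval. We denote by
$Z(u^*)$ the closed set of states from which $u^*$ is silent on this whole interval. For the
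empty opening, $Z(u^*)=\R^d$.

\begin{proposition}\label{prop:core}
Let $0\le q\le N$ and let $u^*$ be an opening on $[0,t_q)$. Put
\begin{align*}
S&=(K\cap Z(u^*))\setminus I,&\omega'&=d\,\omega&&\text{in the exact model,}\\
S&=K\cap Z(u^*),&\omega'&=0&&\text{in the Euler model with }\tau[b]_1<1.
\end{align*}
Assume that $\dim S\le r$. For all $n\ge1$ and $\eps>0$, there are Lipschitz maps
$\alpha^i_k:\R^d\to A$, for $1\le i\le n$ and $q\le k<N$, with the following property. For each
$x\in K$ and all but at most $r$ indices $i$, the trajectory from $x$ that uses $u^*$ and then
$\alpha^i$ satisfies
\begin{equation}\label{eq:core}
\sum_{k=q}^{N-1}\E\Delta_k(X_k,\alpha^i_k(X_k))\le\eps+\omega'.
\end{equation}
\end{proposition}

\begin{proof}
In the Euler model, read $I=\emptyset$ below.

\emph{Step 1: finitely-valued policies.}
Let $\eta=\eps/(5N)$. Choose a finite set $A_0\subset A$ such that
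$\min_{a\in A_0}\Delta_k(y,a)\le\eta$ for all $y$ and $k$. By \eqref{eq:mom}, there is a ball $B$
such that $\omega\PP(X_k\notin B)\le\eta$ for all $k$, all controls and all initial states in
$K$. We also require $B$ to contain all skeletons issued from $K$.

For $a\in A_0$, choose scores $\psi^i_{k,a}\in\cC$ with
$|\psi^i_{k,a}-\Delta_k(\cdot,a)|<\eta$ on $B$. This is a non-empty open condition. Let
$\bar\alpha^i_k(y)$ minimize $a\mapsto\psi^i_{k,a}(y)$, with ties broken in a fixed order. Then
\begin{equation}\label{eq:3eta}
\Delta_k(y,\bar\alpha^i_k(y))\le3\eta\qquad\text{for }y\in B.
\end{equation}
The map $\bar\alpha^i_k$ is locally constant outside the closed set
$D^i_k=\bigcup_{a\ne a'}\{\psi^i_{k,a}=\psi^i_{k,a'}\}$.

\emph{Step 2: general position.}
Let $\cU$ be the finite set of deterministic controls that equal $u^*$ on $[0,t_q)$ and take a
constant value in $A_0$ on each later cell. Call a pair $(i,k)$ \emph{tied at $x$} if
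$\Phi^u_{t_k}(x)\in D^i_k$ for some $u\in\cU$. We choose the scores so that, in addition:
\begin{enumerate}[label=(\alph*)]
\item $\PP(X^{x,u}_k\in D^i_k)=0$ whenever $x\in K$, $u\in\cU$ and $X^{x,u}_k$ has no atom;
\item at most $r$ pairs are tied at any $x\in S$, and at most $d$ pairs at any $x\in K$.
\end{enumerate}
To see that this is possible, select one difference $\psi^i_{k,a}-\psi^i_{k,a'}$ for each of
several distinct pairs $(i,k)$. The map from the scores to these differences is continuous and
open, so preimages of generic properties are generic. Now (a) follows from finitely many
applications of \eqref{eq:null}. Property (b) follows from finitely many applications of
Lemma~\ref{lem:position}, to $S$ and to $K$.

\emph{Step 3: trajectories avoid the ties.}
Call an index $i$ \emph{exceptional at $x$} if $x\in S$ and some pair $(i,k)$ is tied at $x$. By
(b), each $x\in K$ has at most $r$ exceptional indices.

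Let $x\in K\setminus I$, let $i$ be non-exceptional, and take $u\in\cU$ and $q\le k<N$. If $u$ is
not silent from $x$ up to $t_k$, then $X^{x,u}_k\notin D^i_k$ a.s., by Lemma~\ref{lem:atoms} and
(a). If it is silent, then $x\in S$, and hence $X^{x,u}_k=\Phi^u_{t_k}(x)\notin D^i_k$.

Let $\bar X$ be the trajectory from $x$ that uses $u^*$ and then $\bar\alpha^i$. By pathwise
uniqueness, it a.s.\ coincides with one of the finitely many $X^{x,u}$, $u\in\cU$. Therefore
\begin{equation}\label{eq:avoid}
\bar X_k\notin D^i_k\quad\text{a.s., for }q\le k<N.
\end{equation}

\emph{Step 4: smoothing.}
Let $\mathcal R^\delta_i(x)$ be the left side of \eqref{eq:core} for
$\alpha^i_k=(\bar\alpha^i_k)^\delta$. We claim that if $x_l\to x$ in $K$, $\delta_l\to0$, and $i$
is not exceptional at $x$, then
\begin{equation}\label{eq:limsup}
\limsup_{l\to\infty}\mathcal R^{\delta_l}_i(x_l)\le4N\eta+\omega'.
\end{equation}
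Write $X^l_k$ and $a^l_k$ for the corresponding states and controls.

Suppose first that $x\notin I$. We show by induction that $X^l_k\to\bar X_k$ and
$a^l_k\to\bar\alpha^i_k(\bar X_k)$ in $L^2$. If the controls before step $k$ converge, then so
does $X^l_k$, by \eqref{eq:stab}. By \eqref{eq:moll} and \eqref{eq:avoid},
\[
\PP\big(a^l_k\ne\bar\alpha^i_k(\bar X_k)\big)
\le\PP\big(|X^l_k-\bar X_k|+\delta_l\ge\dist(\bar X_k,D^i_k)\big)\longrightarrow0.
\]
This completes the induction, because $A$ is bounded. The $k$-th term of
$\mathcal R^{\delta_l}_i(x_l)$ thus tends to $\E\Delta_k(\bar X_k,\bar\alpha^i_k(\bar X_k))$,
which is at most $4\eta$ by \eqref{eq:3eta} and the choice of $B$.

Suppose now that $x\in I$, with curve $z$. Every control from $x$ gives the trajectory $z$, so
$X^l_k\to z_{t_k}$ in $L^2$ by \eqref{eq:stab}. If $(i,k)$ is not tied at $x$, the $k$-th term
tends to a limit that is at most $3\eta$. By (b), at most $d$ terms remain, and each is at most
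$\omega$. This proves \eqref{eq:limsup}.

Finally, suppose that the conclusion fails for every $\delta>0$. By compactness there are
$\delta_l\to0$, $x_l\to x$ and a fixed set of $r+1$ indices $i$ with
$\mathcal R^{\delta_l}_i(x_l)>5N\eta+\omega'$ for all $l$. One of these indices is not exceptional
at $x$, which contradicts \eqref{eq:limsup}.
\end{proof}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Let $r=\dim(K\cap Z_0)$. For all $n\ge1$ and $\eps>0$, there are sampled policies
$\pi^1,\dots,\pi^n$ such that, for each $x\in K$,
\[
J(x,\pi^i)\le v(x)+\eps\qquad\text{for all but at most $r$ indices }i.
\]
In particular, $\nn(K)\le r+1$.
\end{theorem}

\begin{proof}
We use the exact model with $q=1$. Let $(e_j)_{j\ge0}$ be a sequence in $A$ that takes each value
of a countable dense subset infinitely often. Put $u^*=e_j$ on $[2^{-j-1}\tau,2^{-j}\tau)$. If
$x\in Z(u^*)$ and $a$ is in the dense subset, then $\sigma(s,\Phi^{u^*}_s(x),a)=0$ along a
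sequence $s\to0$. Hence $Z(u^*)\subset Z_0$, and Proposition~\ref{prop:core} applies. We use it
with $\eps/3$ in place of $\eps$.

Compare $u^*$ with an optimal constant control on $[0,\tau)$. By \eqref{eq:stab},
\[
\E\Big[\int_0^\tau f(t,y_t,u^*_t)\,\de t+V_1(y_\tau)\Big]\le V_0(x)+C\sqrt\tau .
\]
By \eqref{eq:regret} and \eqref{eq:core}, the cost of $u^*$ followed by $\alpha^i$ is therefore at
most $V_0(x)+C\sqrt\tau+\eps/3$, except for at most $r$ indices. If $N$ is large enough, this
bound is at most $v(x)+2\eps/3$ on $K$.

It remains to obtain a finite grid. Replace $u^*$ by a constant on $[0,2^{-j}\tau)$. The cost of
each $\alpha^i$ after time $\tau$ is a Lipschitz function of $y_\tau$. By \eqref{eq:stab}, the
total costs change by at most $\eps/3$, uniformly in $x$, once $j$ is large.
\end{proof}

\begin{theorem}[\textbf{Euler scheme}]\label{thm:euler}
Consider the Euler model with $\tau[b]_1<1$, and define $(r,q)$ in one of the following ways:
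\begin{enumerate}[label=(\roman*)]
\item $r=\dim K$ and $q=0$;
\item $r=\dim\{x\in K:\sigma(0,x,a)=0\}$ for some fixed $a\in A$, and $q=1$;
\item if $K\cap Z_0=\emptyset$ and $N$ is large enough, $r=0$ and $q$ is an integer that depends
only on $K$ and $\sigma$.
\end{enumerate}
For all $n\ge1$ and $\eps>0$, there are Lipschitz policies $\alpha^1,\dots,\alpha^n$ such that,
for each $x\in K$,
\[
\tilde J(x,\alpha^i)\le V_0(x)+\eps+Cq\sqrt\tau\qquad\text{for all but at most $r$ indices }i.
\]
\end{theorem}

\begin{proof}
Use the empty opening in (i) and the opening $a$ in (ii). In (iii), compactness gives
$a_0,\dots,a_{q-1}\in A$ with $\min_{x\in K}\max_j|\sigma(0,x,a_j)|>0$. The opening that applies
them in turn has $K\cap Z(u^*)=\emptyset$ for small $\tau$. In each case the opening contributes
at most $q\omega$ to \eqref{eq:regret}, and Proposition~\ref{prop:core} bounds the other terms.
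\end{proof}

\subsection{Lower bound and exact number}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Suppose that $K\cap\Sigma$ contains a compact set of dimension $r\ge1$. There is a Lipschitz
running cost $f=f(t,x)$ such that, with $g=0$, we have $0\le J\le1$ and the following holds. For
any sampled policies $\pi^1,\dots,\pi^r$, some $x\in K$ satisfies
\[
v(x)=0\qquad\text{and}\qquad J(x,\pi^1)=\dots=J(x,\pi^r)=1.
\]
In particular, $\nn(K)\ge r+1$.
\end{theorem}

\begin{proof}
We construct walls that can be avoided from each initial state, but not by $r$ continuous
policies from all of them.

Let $K'$ be the given compact set. It is the union over $l$ of its closed subsets on which (S1)
holds with $s=T/l$. By (D3), we may replace $K'$ by one of these subsets. By (D1), there is
$\rho>0$ such that every finite open cover of $K'$ by sets of diameter at most $\rho$ has a point
lying in $r+1$ sets. Fix $s>0$ so small that, for $x\in K'$, all deterministic controls $u$ are
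silent up to time $s$ and satisfy $|\Phi^u_s(x)-x|\le\rho/4$.

\emph{Step 1: the walls.}
Let $(u_l)$ be a sequence that is $L^1$-dense among deterministic controls. For $x\in K'$, put
$E(x)=\{\Phi^{u_l}_s(x):l\ge1\}$. This set is dense in the set of all endpoints $\Phi^u_s(x)$,
which is connected because the set of controls is convex. By (S2), two skeletons differ at some
time $t\le s$. If we continue them with a common control, they still differ at time $s$. So
there are at least two endpoints, and $E(x)$ is infinite.

Let $B$ be a ball containing all skeletons issued from $K'$, and let $z_1,\dots,z_M$ be a
$\rho/12$-net of $B$. Choose $\phi_j\in\cC$ with
\[
\big|\phi_j(y)-(|y-z_j|-\rho/6)\big|<\rho/12\qquad\text{for }y\in B.
\]
The sets $B\cap\{\phi_j<0\}$ cover $B$ and have diameter at most $\rho/2$. Apply
Lemma~\ref{lem:null} to the countably many deterministic families
$Y^x=(\Phi^{u_{l_0}}_s(x),\dots,\Phi^{u_{l_d}}_s(x))$. It allows us to choose each $\phi_j$ with
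at most $d$ zeros in $E(x)$, for every $x\in K'$. The closed set $D=\bigcup_j\{\phi_j=0\}$ then
contains no $E(x)$. By compactness, there is $\delta>0$ such that every $x\in K'$ has a control
$u_l$ with $\dist(\Phi^{u_l}_s(x),D)\ge3\delta$.

\emph{Step 2: the cost.}
Choose $\kappa\in(0,s)$ so that skeletons issued from $K'$ move by at most $\delta$ in time
$\kappa$. Let $\zeta\ge0$ be Lipschitz, supported in $[s-\kappa,s]$ and of integral one. Put
\[
f(t,y)=\zeta(t)\min\big\{1,(2-\dist(y,D)/\delta)^+\big\}.
\]
Then $0\le J\le1$, and $v=0$ on $K'$ by Step~1. A skeleton from $K'$ that lies in $D$ at time $s$
has cost $1$.

\emph{Step 3: a common bad point.}
From $x\in K'$, the policy $\pi^i$ produces a deterministic control up to time $s$, by induction
over its grid. The state $P_i(x)$ at time $s$ is continuous in $x$, and $|P_i(x)-x|\le\rho/4$.
For $\epsilon\in\{-1,1\}^M$, define the relatively open set
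\[
O_{i,\epsilon}=\{x\in K':\epsilon_j\phi_j(P_i(x))>0\text{ for all }j\}.
\]
Its image under $P_i$ lies in one of the sets $B\cap\{\phi_j<0\}$, so its diameter is at most
$\rho$. For fixed $i$ these sets are disjoint, so no point lies in more than $r$ of the
$O_{i,\epsilon}$. By the choice of $\rho$, they do not cover $K'$. At an uncovered point $x$ we
have $P_i(x)\in D$ for every $i$, and hence $J(x,\pi^i)=1$.
\end{proof}

For analytic dynamics, a better opening makes the two bounds meet.

\begin{theorem}[\textbf{Exact number of policies}]\label{thm:exact}
Assume, in addition to Assumption~\ref{ass:dyn}, that $b$ and $\sigma$ do not depend on $t$ and
are real analytic in $x$ for each $a\in A$. Then $\Sigma$ is the set of non-inert states from
which all deterministic controls are silent up to time $T$, and
\[
\nn(K)=1+\dim(K\cap\Sigma)
\]
for every non-empty compact $K\subset\R^d$. Moreover, the conclusion of Theorem~\ref{thm:upper}
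holds with $r=\dim(K\cap\Sigma)$.
\end{theorem}

\begin{remark}[Random choice of the policy]
Under these hypotheses, suppose that one of $n>r$ policies is drawn at random, independently of
the initial state. Since $J-v\le C$ by \eqref{eq:stab}, a uniform draw from the ensemble above
loses at most $\eps+Cr/n$ at every point of $K$. The order $r/n$ is sharp. For the cost of
Theorem~\ref{thm:lower}, the $r$ most likely policies fail at a common point, so any draw loses
at least $r/n$ there.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\varphi^a_t$ be the flow of $b(\cdot,a)$. It is analytic in $(t,x)\in\R\times\R^d$. The
\emph{orbit} of $x$ is the set of all points
\begin{equation}\label{eq:orbit}
\varphi^{a_l}_{s_l}\circ\dots\circ\varphi^{a_1}_{s_1}(x),\qquad l\ge1,\ a_j\in A,\ s_j\in\R.
\end{equation}
The orbits partition $\R^d$. Say that the point \eqref{eq:orbit} is \emph{reached before time $s$}
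if all $s_j>0$ and $\sum_js_j<s$. The identity theorem in the variables $(s_1,\dots,s_l)$ gives:
\begin{quote}
$(*)$ If an analytic function on $\R^d$ vanishes at all points reached from $x$ before some time
$s>0$, then it vanishes on the orbit of $x$.
\end{quote}
Let $Z_\infty$ be the set of $x$ such that every $\sigma(\cdot,a)$ vanishes on the orbit of $x$.
It is closed and is a union of orbits.

\emph{Step 1: $\Sigma=Z_\infty\setminus I$.}
Every skeleton lies in the closure of an orbit. So all deterministic controls are silent up to
time $T$ from a point of $Z_\infty$. Conversely, let (S1) hold at $x$, and consider a point
reached before time $s$. Continuing from it with the constant control $a$ shows that
$\sigma(\cdot,a)$ vanishes there. By $(*)$, $x\in Z_\infty$.

Now let $x\in Z_\infty$. If (S2) fails for some $s$, the same argument shows that
$b(\cdot,a)-b(\cdot,a')$ vanishes on the orbit of $x$, for all $a,a'$. Then $x$ is inert. Since
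(S2) also fails at every inert state, $\Sigma=Z_\infty\setminus I$.

\emph{Step 2: lower bound.}
By Step~1, $K\cap\Sigma$ is a countable union of compact sets. By (D3), one of them has dimension
$r=\dim(K\cap\Sigma)$. Theorem~\ref{thm:lower} gives $\nn(K)\ge r+1$ if $r\ge1$, and this bound
is trivial if $r=0$.

\emph{Step 3: upper bound.}
Fix $\tau>0$. We construct a piecewise-constant opening $u^*$, with finitely many pieces and
duration less than $\tau$, such that $K\cap Z(u^*)=K\cap Z_\infty$.

Start from the empty opening. Suppose that the current opening $u$ leaves a point
$x\in(K\cap Z(u))\setminus Z_\infty$. The endpoint $x'$ of its skeleton is in the orbit of $x$,
so $x'\notin Z_\infty$. By $(*)$, some $\sigma(\cdot,a)$ is non-zero at a point reached from $x'$
in an arbitrarily short time. Prolong $u$ by going to that point and then applying $a$ briefly.
We obtain an opening $u'$, still of duration less than $\tau$, with
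$Z(u')\subset Z(u)\setminus\{x\}$.

Each $Z(u)$ is the common zero set of a family of analytic functions on $\R^d$, and these
families increase along the construction. By Frisch's theorem \cite{Fr}, the ring of germs of
real-analytic functions along a closed ball is Noetherian. Taking a ball that contains $K$, we
see that the sets $K\cap Z(u)$ cannot decrease strictly forever. So the construction stops, at
the required opening.

Extend $u^*$ to $[0,\tau)$ by a constant. Then $(K\cap Z(u^*))\setminus I=K\cap\Sigma$. The proof
of Theorem~\ref{thm:upper} now applies with this opening and this $r$, and its last step is not
needed.
\end{proof}

\section{Neural-network algorithm}\label{sec:algo}

Let $(\hat\cG^\Theta)_{\Theta\ge1}$ be classes of Lipschitz maps $\R^d\to A$. Assume that, on
every ball, the uniform distance from any given Lipschitz map $\R^d\to A$ to $\hat\cG^\Theta$
tends to zero as $\Theta\to\infty$. Feedforward networks of growing width, with a non-polynomial
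Lipschitz activation and a final projection onto $A$, have this property \cite{LLPS}.

If $\alpha\in\cG_L^N$ and $\hat\alpha$ is any policy, then for every $M>0$
\begin{equation}\label{eq:nn}
|\tilde J(x,\alpha)-\tilde J(x,\hat\alpha)|
\le C_L\Big(\max_k\sup_{B_M}|\alpha_k-\hat\alpha_k|+\frac{1+|x|}{M}\Big).
\end{equation}
This is the stability argument of \cite[Sec.~4]{BCSW}. One inserts
\[
|\alpha_k(X_k)-\hat\alpha_k(\hat X_k)|\le L|X_k-\hat X_k|+|\alpha_k-\hat\alpha_k|(\hat X_k)
\]
into \eqref{eq:stab} and applies Gronwall's lemma and \eqref{eq:mom}. The same bound holds for
sampled policies. Hence the policies in Theorems~\ref{thm:upper}, \ref{thm:euler}
and~\ref{thm:exact} can be taken to be networks.

The averaged training loss hardly penalizes a thin set of bad initial states. The uniform error
cannot be minimized directly, since $V_0$ is unknown. The following criterion does not involve
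$V_0$. Consider the Euler model, and let $\xi$ be a random initial state whose law has support
$K$.

\begin{algo}\label{algo}
Fix $n\ge1$, a radius $\rho>0$ and a tolerance $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item Find $\hat\alpha^1,\dots,\hat\alpha^n\in(\hat\cG^\Theta)^N$ that minimize, up to $\eta$,
\[
\E\Big[\max_{x\in K\cap B(\xi,\rho)}\ \min_{1\le i\le n}\tilde J(x,\alpha^i)\Big].
\]
\item From an initial state $x$, run a policy that attains
$\hat V_0(x):=\min_i\tilde J(x,\hat\alpha^i)$.
\end{enumerate}
\end{algo}

Put $\mu(\rho)=\inf_{x\in K}\PP(|\xi-x|\le\rho)$, which is positive by compactness. Let
$\Gamma^\Theta_n$ be the infimum of $\max_K(\min_i\tilde J(\cdot,\alpha^i)-V_0)$ over ensembles of
$n$ policies in $(\hat\cG^\Theta)^N$.

\begin{theorem}[\textbf{Uniform convergence}]\label{thm:algo}
The output of Algorithm~\ref{algo} satisfies
\[
\max_K|\hat V_0-V_0|\le2[V_0]\rho+\frac{\Gamma^\Theta_n+\eta}{\mu(\rho)}.
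\]
In each case of Theorem~\ref{thm:euler}, if $n\ge r+1$ then
$\limsup_{\Theta\to\infty}\Gamma^\Theta_n\le Cq\sqrt\tau$.
\end{theorem}

\begin{proof}
Write $\varphi^\rho(\xi)$ for the maximum of $\varphi$ on $K\cap B(\xi,\rho)$. The infimum of the
criterion is at most $\E V_0^\rho(\xi)+\Gamma^\Theta_n$. So the non-negative variable
$\hat V_0^\rho(\xi)-V_0^\rho(\xi)$ has mean at most $\Gamma^\Theta_n+\eta$. Given $x\in K$, this
variable is at least $\hat V_0(x)-V_0(x)-2[V_0]\rho$ on the event $\{|\xi-x|\le\rho\}$. This
proves the inequality. The last assertion follows from Theorem~\ref{thm:euler} and \eqref{eq:nn},
by letting $\Theta\to\infty$, then $M\to\infty$, and then $\eps\to0$.
\end{proof}

\begin{remark}
The constant $[V_0]$ is bounded independently of $N$. Any uniform accuracy is therefore reached
by choosing first $\rho$, then $N$, and then $\Theta$ and $\eta$. In case (i) the grid can stay
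fixed. As in \cite{BCSW}, the tolerance $\eta$ is assumed to be attained. We make no claim about
the cost of this optimization.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1: Radial target with and without noise}\label{ex:radial}

Take $d=2$, $T=\frac12$, $A=B_1$, $K=B_2$, $f=0$ and $g(x)=(|x|-1)^2$. Compare
\[
\de y_t=u_t\,\de t+(-y^2_t,y^1_t)^\top\de W_t
\qquad\text{and}\qquad
\de y_t=\big(u_t+\tfrac12y_t\big)\,\de t.
\]
The first system is that of \cite[Sec.~6.1]{BCSW}. Both satisfy
$\de|y_t|^2=(2\langle y_t,u_t\rangle+|y_t|^2)\,\de t$, and they have the same value function.
Trajectories from $K$ stay in a fixed ball, outside which we modify $g$ to make it Lipschitz.

For the first system $Z_0=\{0\}$. By Theorem~\ref{thm:upper}, one sampled policy reaches any
accuracy uniformly on $K$.

For the second system $\Sigma=\R^2$, so $\nn(K)=3$. One policy already fails for the present
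cost. Its terminal state is $e^{1/4}x+\beta(x)$, where $\beta$ is continuous and
$|\beta|\le2(e^{1/4}-1)$. By Brouwer's theorem, some $x$ with $|x|\le2(1-e^{-1/4})$ is sent to
the origin and has cost $1$. On that ball, $v\le(3-2e^{1/4})^2<0.19$. So the uniform error of
every single policy exceeds $0.81$.

\subsection{Example 2: Lattice target}\label{ex:lattice}

Let $1\le r\le d$, $T=1$ and $A=[-\frac12,\frac12]^r$. Write $y=(y',y'')\in\R^r\times\R^{d-r}$ and
consider, with a scalar Brownian motion,
\[
\de y'_t=u_t\,\de t,\qquad\de y''_t=y''_t\,\de W_t,\qquad K=[0,1]^d.
\]
Here $\Sigma=Z_0=\R^r\times\{0\}$, so $\nn(K)=r+1$.

An explicit bad cost is $f=0$ and $g(y)=\dist_\infty(y',\Z^r)$, for which $v=V_0=0$. Take $r$
continuous policies, in either model and on any grid. Let $P^i(x')$ be the terminal value of $y'$
under the $i$-th policy, started from $(x',0)$. Its $i$-th coordinate is at most $\frac12$ when
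$x'_i=0$, and at least $\frac12$ when $x'_i=1$. By the Poincar\'e--Miranda theorem, there is
$x'\in[0,1]^r$ with $P^i_i(x')=\frac12$ for all $i$. All $r$ policies have cost $\frac12$ there.

Thus $r$ cannot be lowered in Theorem~\ref{thm:euler}(ii). The case $r=d$ shows the same for
Theorem~\ref{thm:euler}(i), and shows that Theorem~\ref{thm:rate} needs $n\ge d+1$. If $r<d$ and
we add a non-zero constant drift to $y''$, then $Z_0$ is unchanged, but $\Sigma$ is empty and
$\nn(K)=1$.

\subsection{Example 3: Non-degenerate noise}

Take the Euler model with $T=1$, $A=[-\frac12,\frac12]^d$, $K=[0,1]^d$ and a $d$-dimensional
Brownian motion. We record two limitations of ensembles with at most $d$ members.

First, let $\de y_t=\de W_t$, $g=0$ and $f(y,a)=\dist_\infty(y+a,\Z^d)$, so that $V_0=0$. Apply
the argument of Example~2 to the maps $x\mapsto x+\alpha^i_0(x)$. It gives a point at which $d$
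given continuous policies all pay $\tau/2$ in the first step. Hence some remainder depending on
$\tau$ is needed in Theorem~\ref{thm:euler}(ii) and (iii).

Second, let $\de y_t=u_t\,\de t+\nu\,\de W_t$ with $\nu>0$, $f=0$ and
$g=\dist_\infty(\cdot,\Z^d)$. Then $V_0\le C\nu$. By Gronwall's lemma, the trajectory of an
$L$-Lipschitz policy stays within $\nu e^L\max_t|W_t|$ of its trajectory for $\nu=0$. By
Example~2, any $d$ such policies have uniform error at least $\frac12-C\nu e^L$. So one policy
suffices on fine grids for every $\nu>0$, but its Lipschitz constant must diverge as $\nu\to0$.
With $d+1$ policies, the bound of Theorem~\ref{thm:rate} does not depend on $\nu$.

\appendix
\section{Technical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:atoms}}\label{app:atoms}

\begin{proof}
A silent skeleton solves the state equation, which gives the first assertion. Assume now that
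$u$ is not silent from $x$ up to time $t_k$.

\emph{Euler model.}
A Gaussian law with non-zero covariance has no atom. So, for every $z$,
\[
\PP(X_{j+1}=z)=\PP\big(\sigma(t_j,X_j,u_{t_j})=0,\ X_j+\tau b(t_j,X_j,u_{t_j})=z\big).
\]
This is zero at the first step that is not silent. It remains zero afterwards, by induction,
because $y\mapsto y+\tau b(t_j,y,u_{t_j})$ is injective.

\emph{Exact model.}
Let $\lambda(t)=\sup_z\PP(y_t=z)$. We first show that $\lambda$ is non-increasing. Let $e_t$ be
the difference of two solutions that start at time $s$ from distinct points, with the same
control $u$. It\^o's formula and Gronwall's lemma give
\[
\E\big[(|e_t|^2+\kappa)^{-1}\big]\le C|e_s|^{-2}\qquad\text{for all }\kappa>0.
\]
Hence $e_t\ne0$ a.s. Fix $z$ and let $H(x')$ be the probability that the solution started at
$(s,x')$ equals $z$ at time $t$. For distinct $x'$ these events are a.s.\ disjoint, so
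$\sum_{x'}H(x')\le1$. By the Markov property,
\[
\PP(y_t=z)=\sum_{x'}H(x')\,\PP(y_s=x')\le\lambda(s).
\]

Next, write $z_s=\Phi^u_s(x)$ and $\gamma(s)=\int_0^s|\sigma(t,z_t,u_t)|^2\,\de t$. Let $s_0<t_k$
be the last zero of $\gamma$. Then $y=z$ up to time $s_0$. For $s>s_0$, decompose
\[
y_s-z_s=G_s+R_s,\qquad G_s=\int_{s_0}^s\sigma(t,z_t,u_t)\,\de W_t.
\]
The Lipschitz conditions give $\E|R_s|^2\le C\int_{s_0}^s\E|y_t-z_t|^2\,\de t$. By Gronwall's
lemma, $\E|y_s-z_s|^2\le C\gamma(s)$, and thus $\E|R_s|^2\le C(s-s_0)\gamma(s)$. The vector $G_s$
is Gaussian, and one of its coordinates has variance at least $\gamma(s)/d>0$. Splitting
according to whether $|R_s|\le\kappa\sqrt{\gamma(s)}$, we obtain
\[
\lambda(t_k)\le\lambda(s)\le C\kappa+C(s-s_0)\kappa^{-2},\qquad s_0<s\le t_k.
\]
Let $s\downarrow s_0$ and then $\kappa\downarrow0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}\label{app:null}

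\begin{proof}
For $l\ge1$, let $S_l$ be the compact set of $(y_0,\dots,y_d)$ with $|y_j|\le l$ for all $j$ and
$|y_j-y_{j'}|\ge1/l$ for $j\ne j'$. Put
\[
P_l(x,\phi)=\PP\big(Y^x\in S_l,\ \phi(Y^x_0)=\dots=\phi(Y^x_d)=0\big).
\]
Let $\mathcal O_l$ be the set of $\phi\in\cC$ such that $P_l(x,\phi)<1/l$ for all $x\in K$. As
$l\to\infty$, $P_l(x,\phi)$ increases to the probability in the statement. It therefore suffices
to show that each $\mathcal O_l$ is open and dense.

The set of $(y,\phi)\in S_l\times\cC$ with $\phi(y_0)=\dots=\phi(y_d)=0$ is closed, and $Y^x$ is
continuous in probability. By the portmanteau theorem, $P_l$ is upper semicontinuous on
$K\times\cC$. Since $K$ is compact, $\mathcal O_l$ is open.

For density, fix $\ell\ge d$ and a ball $\mathcal B$ in the space of polynomials of degree at most
$\ell$. We show that $\mathcal B\setminus\mathcal O_l$ has Lebesgue measure zero. This is enough,
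because polynomials are dense in $\cC$. The constants $c_j$ below do not depend on $\rho$.

For $y\in S_{2l}$, the linear map $p\mapsto(p(y_0),\dots,p(y_d))$ is onto $\R^{d+1}$, by Lagrange
interpolation. By compactness of $S_{2l}$, its $d+1$ singular values are bounded below uniformly
in $y$. Hence
\begin{equation}\label{eq:slab}
\operatorname{Leb}\big\{p\in\mathcal B:\max_j|p(y_j)|\le\eta\big\}\le c_1\eta^{d+1}
\qquad\text{for }y\in S_{2l},\ \eta>0.
\end{equation}

For small $\rho$, take a $\rho$-net of $K$ with at most $c_2\rho^{-d}$ points. Let
$p\in\mathcal B\setminus\mathcal O_l$. Choose $x\in K$ with $P_l(x,p)\ge1/l$ and a net point $x'$
within $\rho$ of $x$. By Markov's inequality, $|Y^x-Y^{x'}|\le2l\Lambda\rho$ outside an event of
probability at most $1/(2l)$. The polynomials in $\mathcal B$ are uniformly Lipschitz on
$B_{2l}$. So, for small $\rho$,
\begin{equation}\label{eq:near}
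\PP\big(Y^{x'}\in S_{2l},\ \max_j|p(Y^{x'}_j)|\le c_3\rho\big)\ge\frac1{2l}.
\end{equation}
For fixed $x'$, Fubini's theorem and \eqref{eq:slab} show that the $p\in\mathcal B$ satisfying
\eqref{eq:near} form a set of measure at most $2lc_1(c_3\rho)^{d+1}$. Summing over the net gives
$\operatorname{Leb}(\mathcal B\setminus\mathcal O_l)\le c_4\rho$. Let $\rho\to0$.
\end{proof}

\end{document}
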